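# ITERATED LOGARITHM LAWS, MOMENT CONDITIONS AND LIMIT DISTRIBUTIONS FOR THE LEAST SQUARES ESTIMATOR OF A REGRESSION MODE

Claude

*Autonomous unpublished manuscript*

We study the nonparametric least squares estimator of the mode of a unimodal regression function with a peak of order $s$, under a random design with positive continuous density at the mode. For nondegenerate iid sub-Gaussian errors, its exact almost sure rate is $(\log\log n/n)^{1/(2s+1)}$. For iid errors with Weibull-type tails of index $\alpha<2$ and a regular hazard rate, we find the exact almost sure rate, the limit distribution and, if $\alpha\le1$, the constant in the almost sure law. For iid errors with finite variance, we give a necessary and sufficient moment condition for each polynomial rate slower than $n^{-1/(2s+1)}$, and the limit distribution under a Pareto-type right tail of index greater than two.

*Key words and phrases.* Unimodal regression, mode, least squares, law of the iterated logarithm, extreme values.

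## 1. Introduction.

We observe
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $f_0$ is unimodal with mode $m_0$, and the errors are independent, have mean zero and are independent of the design. Let $\mathscr F(m)$ consist of the functions that are nondecreasing to the left of $m$, nonincreasing to its right, and satisfy $f(m)\ge\min\{f(m-),f(m+)\}$. The nonparametric least squares estimator (NPLSE) of $m_0$ is any
$$\widehat m_n\in\operatorname*{arg\,min}_{m\in\{X_1,\dots,X_n\}}\ \min_{f\in\mathscr F(m)}\sum_{i=1}^n\{Y_i-f(X_i)\}^2.\tag{1.2}$$
We determine how its accuracy depends on the tails of the errors.

Throughout, the $X_i$ are iid with a continuous distribution function $G$. Near $m_0$ it has a density, which is continuous at $m_0$ with value $g>0$. We also assume that, for some $s,B>0$,
$$f_0(m_0)-f_0(x)=(B+o(1))|x-m_0|^s\qquad\text{as }x\to m_0,\tag{1.3}$$
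and we write $\nu=2s+1$. Under the condition
$$\sup_iP\{|\varepsilon_i|>t\}\le C_0\exp(-c_0t^\alpha),\qquad t>0,\tag{1.4}$$
with positive constants, Shoung and Zhang (2001) proved that $n|\widehat m_n-m_0|^\nu=O((\log n)^{\max(2,1+2/\alpha)})$ almost surely. Our main result replaces this bound by the exact order for iid errors. For $\alpha<2$ it requires that, for some $c_1>0$,
$$-\frac{d}{dt}\log P\{\varepsilon_1>t\}=(c_1\alpha+o(1))t^{\alpha-1}\qquad\text{as }t\to\infty.\tag{1.5}$$
Let $\lambda_s\in(0,1)$ solve $\lambda_s^s(s\lambda_s+s+1)=1$, and put
$$\Lambda=\frac{gB^2(1-\lambda_s^s)^2}{\nu},\qquad a_n=\begin{cases}\dfrac{2}{\alpha c_1^{2/\alpha}}\Big(\dfrac{2s\log n}{\nu}\Big)^{2/\alpha-1},&\alpha<2,\\ 1,&\alpha\ge2.\end{cases}$$

**THEOREM 1.1.** *Let the errors be iid and nondegenerate and satisfy* (1.4). *If $\alpha<2$, assume also* (1.5). *Then*
$$0<\limsup_{n\to\infty}\frac{\Lambda n|\widehat m_n-m_0|^{2s+1}}{a_n\log\log n}<\infty\qquad a.s.\tag{1.6}$$
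*The upper limit is at least $1$ if $\alpha<2$, and equals $1$ if $\alpha\le1$.*

Thus the factor $(\log n)^2$ of Shoung and Zhang becomes $\log\log n$ for every iid sub-Gaussian error law. For Laplace and logistic errors, $(\log n)^3$ becomes $\log n\log\log n$, with an explicit constant. Those authors suggested that the rate cannot be faster than $(\log n/n)^{1/\nu}$. At a fixed $f_0$, the rate in (1.6) is faster whenever $\alpha>1$.

Without identical distributions or (1.5), one logarithm can still be removed. Moments also suffice for a polynomial rate, which answers the question about the NPLSE in their Remark 2.2. Put $\beta_p=(p-2)/(p\nu-2)$.

**THEOREM 1.2.** (i) *Under* (1.4), *the ratio $n|\widehat m_n-m_0|^\nu/(\log n)^{\max(1,2/\alpha)}$ is almost surely bounded. For each $\alpha<2$ there are iid errors satisfying* (1.4) *for which it does not tend to zero in probability.*

(ii) *If $\sup_iE|\varepsilon_i|^p<\infty$ for some $p>2$, then $n^\beta|\widehat m_n-m_0|\to0$ a.s. for every $\beta<\beta_p$.*

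**THEOREM 1.3.** *Let the errors be iid with finite variance. Let $h_n\downarrow0$ be regularly varying with index $-\beta$, where $0\le\beta<1/\nu$, and let $nh_n^\nu$ be nondecreasing. Then $\limsup_n|\widehat m_n-m_0|/h_n$ is almost surely $0$ or almost surely $\infty$ according as*
$$\sum_nh_nP\{\varepsilon_1>(nh_n^\nu)^{1/2}\}\tag{1.7}$$
*converges or diverges. In particular, $\widehat m_n\to m_0$ a.s., and for $p>2$,*
$$n^{\beta_p}|\widehat m_n-m_0|\to0\ \ a.s.\quad\Longleftrightarrow\quad E(\varepsilon_1^+)^p<\infty.$$

**THEOREM 1.4.** *Let the errors be iid.*

(i) *Under* (1.4) *and* (1.5) *with $\alpha<2$, the variable $(\Lambda n/a_n)^{1/\nu}(\widehat m_n-m_0)$ converges in distribution to the law with density proportional to $\exp(-|x|^{2s+1})$.*

(ii) *Suppose $E\varepsilon_1^2<\infty$ and $P\{\varepsilon_1>t\}\sim c_1t^{-p}$ with $c_1>0$ and $p>2$. Let $\{(x_k,y_k)\}$ be a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $(p/2)y^{-p/2-1}dx\,dy$. Then*
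$$\{\Lambda^p/(c_1g)^2\}^{1/(p\nu-2)}\,n^{\beta_p}(\widehat m_n-m_0)$$
*converges in distribution to the $x_k$ for which $y_k-|x_k|^\nu$ is largest.*

For example, at a quadratic peak with Student errors on three degrees of freedom, the rate is $n^{-1/13}$.

Related work falls into three groups: other mode estimators, global risk bounds, and least squares with heavy tails. Müller (1989) studied kernel estimators of a regression peak. For the mode of a density, see Bickel and Fan (1996) and Arias-Castro, Qiao and Zheng (2022). Balabdaoui, Rufibach and Wellner (2009) found the limit law of the mode of the log-concave maximum likelihood estimator.

Bellec (2018) and Chatterjee and Lafferty (2019) proved adaptive bounds for the squared error of the unimodal least squares fit. These concern the whole curve. For its mode, the theorem of Shoung and Zhang (2001) is the closest published result that we know.

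Han and Wellner (2019) and Kuchibhotla and Patra (2022) quantified the effect of heavy tails on global least squares rates. Baraud (2026) showed that one observation with very large variance can make the unimodal fit inconsistent. The local influence of single observations is what drives Theorems 1.3 and 1.4.

Section 2 rewrites the least squares criterion and outlines the argument. Section 3 contains the proofs.

## 2. Excess mass form of the NPLSE and an outline of the proofs.

Replacing $X_i$ by $G(X_i)-G(m_0)$ and $Y_i$ by $Y_i-f_0(m_0)$ changes $(B,g)$ to $(B/g^s,1)$ and preserves all our statements. We therefore take the design to be uniform on an interval $\mathcal X$ of length one, with $m_0=0$ in its interior and $f_0(0)=0$. Define
$$Z_n(x,y;t)=\sum_{i\le n:\ x<X_i\le y}(Y_i-t),\qquad H_n(m,t)=\sup_{x\le m\le y}Z_n(x,y;t),$$
and let $\Phi_n=S_n+T_n$, where
$$S_n(m)=2\int_0^\infty H_n(m,t)\,dt,\qquad T_n(m)=2\int_{-\infty}^0\{H_n(m,t)-H_n(0,t)\}\,dt.\tag{2.1}$$

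Take $t_0<\min(0,Y_1,\dots,Y_n)$. For $f\ge t_0$,
$$(Y_i-t_0)^2-\{Y_i-f(X_i)\}^2=2\int_{t_0}^\infty(Y_i-t)I\{f(X_i)>t\}\,dt.\tag{2.2}$$
Suppose $f$ is nondecreasing on $(-\infty,m]$ and nonincreasing on $(m,\infty)$. The sum over $i$ of the integrands is then at most $H_n(m,t)$. The largest maximizing intervals shrink as $t$ increases, so one $f$ attains this bound for almost all $t$. Hence the least residual sum of squares in this class is a constant minus $\Phi_n(m)$.

At the design points, a member of $\mathscr F(X_j)$ belongs to this class either for $m=X_j$ or for all $m$ slightly below $X_j$. Conversely, every member of such a class is unimodal. Consequently, *$\widehat m_n$ lies in the closure of the set of maximizers of $\Phi_n$*. This representation is a regression version of the excess mass approach of Müller and Sawitzki (1991) and Polonik (1998).

For $z\in\mathbb R^M$ with partial sums $\Sigma_k$, let
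$$U(z)=\max\{2\langle z,\theta\rangle-\|\theta\|^2:\ \theta\ge0\text{ unimodal}\}.$$
Let $R(z)$ be the same maximum over nonincreasing $\theta\ge0$. By (2.2) with $t_0=0$,
$$R(z)=2\int_0^\infty\max_{k\ge0}(\Sigma_k-kt)\,dt,\qquad U(z)=\max_j\{R(z_j,\dots,z_1)+R(z_{j+1},\dots,z_M)\}.\tag{2.3}$$
Both functionals are nondecreasing in each coordinate and when terms are appended. Since the constraints are cones, each equals $\|\theta\|^2$ at its maximizer, and $\sqrt U$ is subadditive. Also $U(z)\ge\max_i(z_i^+)^2$. The maximizer for $R$ is the positive part of the slope of the least concave majorant of $(\Sigma_k)$. Thus $R$ is the sum of the *energies* $(y^+)^2/k$ of its faces, where $k$ is the length of a face and $y$ its increment.

Write $\xi_i=(\varepsilon_i^+)^2$ and $U_M=U(\varepsilon_1,\dots,\varepsilon_M)$. For an interval $J$, let $Q_n(J)$ be $U$ applied to the errors with $i\le n$ and $X_i\in J$, arranged in design order.

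We shall show that $T_n(m)$ is close to $-\Lambda n|m|^\nu$, and that the maximum of the spike $S_n$ over a small interval $J$ is close to $Q_n(J)$. The separation of a spike and the constant $\Lambda$ come from Shoung and Zhang (2001), who bound the size of the spike. However, only differences between spikes affect the location of the maximum, so we study the fluctuations of $U_M$.

For $\alpha<2$, these are governed by one large error. For $\alpha\ge2$, we use a second moment argument with a barrier, an idea from branching processes [Bramson (1978), Addario-Berry and Reed (2009)]. A reverse submartingale then makes the bounds uniform in $n$.

**REMARK 2.1.** No boundedness of $f_0$ is needed. In Theorem 1.3, the left tail of the errors enters only through the assumption of finite variance.

**REMARK 2.2.** We do not determine the constant in (1.6) for $\alpha>1$, nor a limit distribution for $\alpha\ge2$.

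## 3. Proofs of the theorems.

Subsection 3.1 reduces the problem to the errors, Subsections 3.2–3.4 analyze the spike, and Subsection 3.5 completes the proofs. The positive constants $c,C$ may change from line to line. A *run* is a string of consecutive terms. Sequences of iid errors are extended to all integer indices.

### 3.1. *Reduction to the errors.*

Let $W_n(x)=\sum_{i\le n}\varepsilon_i(I\{X_i\le x\}-I\{X_i\le0\})$, and let $N_n(x)$ be the same sum with $\varepsilon_i$ replaced by $1$. For $r\ge n^{-1/\nu}$, put $\eta_n(r)=\eta_n'(r)+\eta_n''$, where
$$\eta_n'(r)=\sup_{x\in\mathcal X}\frac{|W_n(x)|}{nr^s(|x|\vee r)},\qquad \eta_n''=\sup_{x\in\mathcal X}\frac{|N_n(x)-nx|}{n(|x|\vee n^{-1/\nu})}.$$
The function $\eta_n$ is nonincreasing. The first lemma is deterministic.

**LEMMA 3.1.** *Fix $K,\delta>0$ and $u<v$. The following hold when $r+\eta_n(r)$ is sufficiently small, with $o$-terms referring to $r+\eta_n(r)\to0$.*

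(i) *Uniformly in $|m|\le Kr$, $T_n(m)=-\Lambda n|m|^\nu+o(nr^\nu)$.*

(ii) $Q_n(ur,vr]-o(nr^\nu)\le\sup_{ur\le m\le vr}S_n(m)\le Q_n((u-\delta)r,(v+\delta)r]$.

(iii) *There are constants $c_2,C>0$ such that, if $|\widehat m_n|>r$, some $\rho\in\{1,\frac12,\frac14,\dots\}$ with $r\le\rho\le C|\widehat m_n|$ satisfies*
$$Q_n(-\rho,\rho]\ge\max\Phi_n+c_2n\rho^\nu\ge c_2n\rho^\nu.$$

**PROOF.** We repeatedly use the following consequence of the definition of $\eta_n$. Consider intervals $J\subset\mathcal X$ whose length is at least a fixed multiple of $r$ and whose distance from $0$ is $O(r)$. Uniformly over these, $J$ contains $(1+o(1))n|J|$ design points, and their average error is $o(r^s)$.

*Step 1. Proof of* (i). Let $A=B(2K)^s+2$ and $|m|\le Kr$. For $t\le-Ar^s$, we have $f_0-t\ge r^s$ on $[-2Kr,2Kr]$. Moving a left endpoint $x>-Kr$ to $-2Kr$, or a right endpoint $y<Kr$ to $2Kr$, therefore increases $Z_n$. Hence $H_n(m,t)=H_n(0,t)$ for these $t$.

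Choose $K'>K$ so that $f_0\le-(A+1)r^s$ outside $[-K'r,K'r]$. For $-Ar^s\le t\le0$, moving an endpoint beyond $\pm2K'r$ back to $\pm K'r$ increases $Z_n$. In the remaining range, uniformly,
$$\frac{Z_n(xr,yr;tr^s)}{nr^{s+1}}\to\int_x^y(-B|z|^s-t)\,dz.$$
So $T_n(xr)/(nr^\nu)$ converges uniformly to the corresponding functional of $-B|z|^s$.

For $x>0$ and $t=-Bw^s$, the optimal limiting interval is $[-w,w]$ if $w\ge x$, is $[-w,x]$ if $\lambda_sx<w<x$, and is empty otherwise. These are the level sets obtained by replacing $-B|z|^s$ on $[-\lambda_sx,x]$ by its average $-B(\lambda_sx)^s$. By (2.2), the limit is
$$-B^2\int_{-\lambda_sx}^x\{|z|^s-(\lambda_sx)^s\}^2dz=-\Lambda x^\nu.$$
The case $x<0$ is symmetric.

*Step 2. Proof of* (ii). An interval that meets $[ur,vr]$ and leaves the enlarged window has length at least $\delta r$. At least a fraction $1/2-o(1)$ of its design points lie outside $[-\delta r/4,\delta r/4]$, and there $f_0\le-cr^s$. Its sum of responses is therefore negative, so it is not optimal at any level $t\ge0$. Since $Y_i\le\varepsilon_i$, (2.3) gives the upper bound.

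On $(ur,vr]$ we have $Y_i\ge\varepsilon_i-Cr^s$. In the integral (2.3) for $Q_n(ur,vr]$, the levels below $Cr^s$ contribute $O(r^s)\,o(nr^{s+1})$. This gives the lower bound.

*Step 3. Proof of* (iii). Apply (i) and (ii) at scale $|m|$. For a small fixed $\delta_0>0$,
$$\Phi_n(m)\le Q_n(-2|m|,2|m|]-\Lambda n|m|^\nu/2,\qquad r\le|m|\le\delta_0.$$

Now let $m>\delta_0$, $t<0$ and $x\le m\le y$. Put $e_n=2\|W_n\|_\infty=o(n)$ and $\tau=-f_0(\delta_0/2)/4>0$. If $x\le0$, then $Z_n(x,y;t)\le H_n(0,t)$. If $x>0$, then either $f_0\le t$ on $(x,y]$ or $f_0>t$ on $(0,x]$. In both cases
$$Z_n(x,y;t)\le e_n+\sup_{y'\ge0}Z_n(0,y';t)=H_n(0,t)+e_n-\sup_{x'\le0}Z_n(x',0;t).$$
The last supremum is nonnegative, and is at least $cn$ for $t\le-\tau$. Thus $H_n(m,t)-H_n(0,t)$ is always at most $e_n$, and is nonpositive for $t\le-\tau$. For $t\in[-2\tau,-\tau]$, intervals with $x\le0$ also fall short of $H_n(0,t)$ by $cn$, because $Z_n(\delta_0/2,y;t)\le-cn$. Integration gives $T_n(m)\le-cn$.

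The same holds for $m<-\delta_0$, and always $S_n(m)\le Q_n(\mathcal X)$. With $K_0=\max(2,1/\delta_0)$, we obtain
$$\Phi_n(m)\le Q_n(-K_0|m|,K_0|m|]-cn|m|^\nu,\qquad |m|\ge r.$$
Apply this to a maximizer close to $\widehat m_n$, and round $\min(K_0|m|,1)$ up to a power of two. Finally, $\max\Phi_n\ge S_n(0)\ge0$. □

**LEMMA 3.2.** *Almost surely $\eta_n''\to0$. If $q\ge2$ and $\sup_iE|\varepsilon_i|^q<\infty$, then for almost every design $X=(X_i)$, all large $n$ and $n^{-1/\nu}\le r\le1$,*
$$P\Big\{\max_{n\le j\le2n}\eta_j'(r)>\delta\,\Big|\,X\Big\}\le\Big(\frac{C_q}{\delta^2nr^\nu}\Big)^{q/2}.\tag{3.1}$$
*Here $C_q$ depends only on $q$ and the moment bound, and $C_q=O(q)$ under* (1.4) *with $\alpha\ge2$.*

**PROOF.** For the first statement, apply Bernstein's inequality and the Borel–Cantelli lemma at the points $\pm\delta(1+\delta)^ln^{-1/\nu}$, and interpolate by monotonicity.

Given $X$, the variable $\sup_{|x|\le2^lr}|W_j(x)|$ is a submartingale in $j$. At $j=2n$ it is a maximum of partial sums, in design order, of at most $Cn2^lr$ errors. Two applications of Doob's inequality and the Marcinkiewicz–Zygmund inequality bound the $q$th moment of its maximum over $j$ by $(C_qn2^lr)^{q/2}$. For sub-Gaussian sums one may take $C_q=O(q)$. Apply Markov's inequality and sum over $l\ge0$. □

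Suppose the variances are bounded. Then $\eta_n(r_n)\to0$ in probability if $nr_n^\nu\to\infty$. Summing (3.1) over $n=2^k$ shows that the convergence is almost sure if $nr_n^\nu\ge n^c$, or if (1.4) holds and $nr_n^\nu\ge(\log n)^c$. Under (1.4) with $\alpha\ge2$, take $q=2\log\log n$. Then, for each $\delta$ and sufficiently large $K$, almost surely $\eta_n(r_n)\le\delta$ eventually whenever $nr_n^\nu\ge K\log\log n$. These facts justify the uses of Lemma 3.1 below, except in one step where we check its hypothesis separately.

### 3.2. *Upper bounds for the spike.*

Splitting the range of $k$ into dyadic blocks gives
$$2\int_0^\infty\max_{k\ge d}(\Sigma_k-kt)^+dt\le\sum_{l\ge0}\frac{\max_{k\le2^{l+1}d}(\Sigma_k^+)^2}{2^ld}\le\Delta_d(z):=\sum_{l\ge0}\frac{\max_{k\le2^{l+1}d}\Sigma_k^2}{2^ld}.\tag{3.2}$$
Thus $R(z)\le\Delta_1(z)$ and $R(z)\le R(z_1,\dots,z_d)+\Delta_d(z)$. Note that $\sqrt{\Delta_d}$ is a seminorm. Let $\Delta^*(d,M)$ be the maximum of $\Delta_d$ over all runs in $\varepsilon_1,\dots,\varepsilon_M$, read in either direction.

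**LEMMA 3.3.** *Assume* (1.4) *with $\alpha\le2$, and let $\kappa=\min(1,2/\alpha-1)$. For $1\le d\le M$ and $t\ge1$,*
$$P\big\{\Delta_d(\varepsilon_1,\dots,\varepsilon_M)>C[\log(3M/d)+t+d^{-\kappa}t^{2/\alpha}]\big\}\le e^{-t}.\tag{3.3}$$
*If $t\ge\log(3M/d)$, the same bound holds for $\Delta^*(d,M)$. In particular, $P\{U_M>Ct^{2/\alpha}\}\le e^{-t}$ for $t\ge\log(3M)$.*

When $\alpha>2$, we use this lemma with $\alpha=2$.

**PROOF.** By Theorem 3.1 of Kuchibhotla and Chakrabortty (2022), a sum of $k$ independent centered variables satisfying (1.4) exceeds $C(\sqrt{kt}+k^{(1-\kappa)/2}t^{1/\alpha})$ in absolute value with probability at most $2e^{-t}$. Etemadi's maximal inequality then gives
$$P\Big\{\max_{j\le k}|\Sigma_j|>C\big(\sqrt{kt}+k^{(1-\kappa)/2}t^{1/\alpha}\big)\Big\}\le6e^{-t}.\tag{3.4}$$
Let $\mu_0,\mu_1,\dots$ be the maximal absolute partial sums within the blocks $[1,2d],(2d,4d],\dots$. By Cauchy–Schwarz, $(\sum_{j\le l}\mu_j)^2\le C\sum_{j\le l}2^{(l-j)/2}\mu_j^2$. Hence $\Delta_d\le C\sum_j\mu_j^2/(2^jd)$. By (3.4), this is stochastically at most
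$$C\sum_{0\le j\le\log_2(M/d)}\{E_j+(2^jd)^{-\kappa}E_j^{2/\alpha}\},$$
where the $E_j-2$ are independent standard exponentials. Each of the events $\sum E_j\le C[\log(3M/d)+t]$ and $\bigcap_j\{E_j\le4+t+j\}$ has probability at least $1-e^{-t}/2$. The first gives (3.3) for $\alpha=2$, and the two together give it for $\alpha<2$.

Deleting at most $d$ initial terms multiplies $\Delta_d$ by at most $8$, and deleting final terms does not increase it. So $\Delta^*$ is controlled by a union bound over $O(M/d)$ runs. Finally, $U_M\le2\Delta^*(1,M)$. □

**LEMMA 3.4.** *Let $z_1,\dots,z_M$ be independent, with $Ez_i\le0$, $Ez_i^2\le\sigma^2$ and $z_i\le y$, where $y>0$. For each $q\ge1$ there is $C=C(q)$ such that $P\{U(z)>Cy^2\}\le CM(\sigma/y)^{2q}$.*

**PROOF.** For $x\ge qy$, the maximal form of Bennett's inequality, applied with the upper bound $x/q$ on the summands, gives
$$P\Big\{\max_{j\le k}\Sigma_j\ge x\Big\}\le(eqk\sigma^2/x^2)^q.$$
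Put $\epsilon=1/(4q)$ and $x_j=qy2^{j(1/2-\epsilon)}$. For each $2^j\le M$, apply this bound at level $x_j$ to the at most $2^{j+1}$ terms on either side of each multiple of $2^j$. The exceptional probabilities sum to at most $CM(\sigma/y)^{2q}\sum_j2^{-j/2}$.

A run of length $k\in[2^j,2^{j+1})$ can be cut at a multiple of $2^j$. Outside the exceptional events, its sum is therefore at most $2qyk^{1/2-\epsilon}$. Now use (2.3) and the first inequality of (3.2) with $d=1$. □

### 3.3. *Fluctuations of the spike for $\alpha<2$.*

Assume the conditions of Theorem 1.1 with $\alpha<2$. For $N\to\infty$, put
$$L=\log N,\qquad x=(L/c_1)^{1/\alpha},\qquad a=2x^2/(\alpha L).$$
Thus $a$ grows like a positive power of $L$. Let $\bar F(w)=P\{\xi_1>w\}$. By (1.5), whenever $w,w'\sim x^2$,
$$\bar F(w)=N^{-1+o(1)},\qquad \log\{\bar F(w)/\bar F(w')\}=(1+o(1))(w'-w)/a.\tag{3.5}$$
Define $b_0\sim x^2$ by $N\bar F(b_0)=1$.

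**LEMMA 3.5.** *There are $b=b(N)\sim x^2$ and continuous functions $\pi=\pi_N$ with the following properties. Fix $A>0$. For large $N$, uniformly in $NL^{-3}\le M\le NL^3$ and in $w=b+ya$ with $|y|\le A\log L$, we have $N\pi(w)=e^{-(1+o(1))y}$ and*
$$P\{U_M\le w+\sqrt a\}\ge\{1-\pi(w)\}^M-L^{-A},\tag{3.6}$$
$$P\{U_M>w\}\ge(1-o(1))M\pi(w)-\{M\pi(w)\}^2.\tag{3.7}$$
*If $\alpha\le1$, then for some $C$ and all $b_0\le w'\le b_0+Aa\log L$,*
$$P\Big\{U_M>w'+Ca,\ \max_{i\le M}\xi_i\le w'\Big\}\le L^{-A}.\tag{3.8}$$

**PROOF.** *Step 1. One error dominates.* Fix a small $\epsilon>0$. By Lemma 3.3 with $t=2L$, there is a fixed $d$ such that $2\Delta^*(d,M)\le\epsilon x^2$ with probability at least $1-N^{-2}$. Also $E\exp\{c(\varepsilon_1^+)^\alpha\}<\infty$ for every $c<c_1$. Hence, with probability at least $1-N^{-\epsilon/2}$,
$$\sum_{|j-i|\le d}(\varepsilon_j^+)^\alpha\le(1+\epsilon)x^\alpha\qquad\text{for all }i\le M.\tag{3.9}$$

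Suppose both events occur and $U_M\ge(1-\epsilon)x^2$. Let $\theta$ attain $U_M$. Some index $i$ satisfies $\varepsilon_i\ge\theta_i=\max_j\theta_j$, since otherwise lowering the top of $\theta$ would improve it. Integrating over the levels up to $\theta_i$ and using (3.2), we get
$$U_M\le\epsilon x^2+\sum_{|j-i|\le d}\min(\xi_j,2\theta_i\varepsilon_j^+).\tag{3.10}$$
By (3.9) and (3.10), the largest error $\varepsilon_{j^*}$ in this window satisfies $(\varepsilon_{j^*}/x)^{2-\alpha}\ge(1-2\epsilon)/(1+\epsilon)$. By (3.9), the other $\xi_j$ in the window then sum to $O(\epsilon)x^2$, with a constant depending only on $\alpha$. If $j^*\ne i$, then $\theta_i=O(\sqrt\epsilon)x$, and (3.10) gives the contradiction $U_M=O(\sqrt\epsilon)x^2$. Thus $U_M\le\xi_i+O(\epsilon)x^2$.

Now let $\epsilon$ tend to zero sufficiently slowly with $N$. We obtain a nonrandom $\omega=o(x^2)$ such that, except with probability $e^{-\sqrt L}$, the inequality $U_M\ge b_0-a\sqrt L$ implies $U_M\le\xi_i+\omega$ at a peak $i$ of $\theta$.

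*Step 2. Proof of* (3.6) *and* (3.8). Let $d_k=\lfloor NL^{-4k}\rfloor$, and define
$$V_i^\circ(d)=R(\varepsilon_{i-1},\dots,\varepsilon_{i-d})+R(\varepsilon_{i+1},\dots,\varepsilon_{i+d}),\qquad v_i=V_i^\circ(d_1)\wedge\omega.$$
Put $A_i(w)=\{\xi_i+v_i>w\}$ and $\pi(w)=P(A_i(w))=E\bar F(w-v_i)$. Choose $b\in[b_0,b_0+\omega]$ with $N\pi(b)=1$. The formula for $\pi$ follows from (3.5).

At a peak $i$ we have $U_M\le\xi_i+V_i^\circ(d_1)+2\Delta^*(d_1,M)$. By Lemma 3.3, the last term is at most $\sqrt a$ except with probability $e^{-c\sqrt a}$. Together with Step 1, this shows that
$$U_M>w+\sqrt a\quad\Longrightarrow\quad A_i(w)\text{ occurs for some }i\le M,\tag{3.11}$$
for $w\ge b_0-a\sqrt L$, outside an event of probability $o(L^{-A})$. Increasing events of independent variables are positively correlated [Harris (1960)]. Since the $A_i(w)$ are increasing, (3.6) follows.

For (3.8), take $w=w'+CL$ in (3.11), and note that $L=O(a)$ when $\alpha\le1$. On the event in (3.8), the index in (3.11) has $v_i>CL$. By (3.5), such an index exists with probability at most
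$$M\bar F(w)E[e^{2v_1/a};v_1>CL].$$
Here $M\bar F(w)\le L^3$. By (3.3), $P\{v_1>u\}\le2\exp(-cu^{\alpha/2})$ for $u\ge CL$, while $u/a=o(u^{\alpha/2})$ uniformly for $u\le\omega$. The expectation is therefore at most $\exp(-cL^{\alpha/2})$. This proves (3.8).

*Step 3. Proof of* (3.7). Write $A_i=A_i(w)$ and $\pi=\pi(w)$. If $d_1<i\le M-d_1$, then $A_i$ implies $U_M>w$. Indeed, scale down the two fits attaining $V_i^\circ(d_1)$ until their total objective value is $v_i$. Their squared norm is then at most $\omega<\xi_i$. Setting $\theta_i=\varepsilon_i$ between them gives a unimodal vector with value $\xi_i+v_i$.

Let $k^*\sim L/(8\log L)$ be the largest $k$ with $d_k\ge\sqrt N$. For $k\le k^*$, let $\Delta_{i,k}$ be the sum of $\Delta_{d_k}$ over the two runs defining $V_i^\circ(d_1)$, and put $G_{i,k}=\{\Delta_{i,k}\le k\sqrt a\}$. By (3.3),
$$P\{\Delta_{i,k}>k\sqrt a/2\}\le e^{-ck\sqrt a},\tag{3.12}$$
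even if some specified errors are replaced by zero. Moreover,
$$A_i\cap G_{i,k}\subset A_{i,k}:=\{\xi_i+(V_i^\circ(d_k)\wedge\omega)>w-k\sqrt a\}.$$
The event $A_{i,k}$ depends only on errors within distance $d_k$ of $i$. Since $k\sqrt a=o(x^2)$, (3.5) gives $P(A_{i,k})\le2^k\pi$.

Let $B_i=A_i\cap\bigcap_{k\le k^*}G_{i,k}$. We claim that $P(B_i)\sim\pi$. For $k<k^*$, (3.4) bounds the partial sums of the nearest $d_{k+1}$ errors on each side of $i$ by $L\sqrt{d_{k+1}}$, except with probability $N^{-2}$. Computed from those errors alone, $\Delta_{i,k}$ is then at most $4L^2d_{k+1}/d_k\le1$. By the seminorm property, $G_{i,k}^c$ forces the version of $\Delta_{i,k}$ with those errors set to zero to exceed $k\sqrt a/2$. That event is independent of $A_{i,k+1}$. Considering the largest $k$ for which $G_{i,k}$ fails, we obtain
$$P(A_i\setminus B_i)\le e^{-ck^*\sqrt a}+\sum_{k<k^*}\big(2^{k+1}\pi e^{-ck\sqrt a}+N^{-2}\big)=o(\pi).$$

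Independence also gives, for $i\ne j$,
$$P(B_i\cap B_j)\le\begin{cases}\pi^2,&|i-j|>2d_1,\\ 4^k\pi^2,&2d_k<|i-j|\le2d_{k-1},\quad 2\le k\le k^*,\\ \bar F(w-\omega)^2,&|i-j|\le2d_{k^*}.\end{cases}$$
The sum over $i<j$ is at most $M^2\pi^2/2+CMd_1\pi^2+MN^{-3/2+o(1)}$. Since $d_1=o(M)$, Bonferroni's inequality proves (3.7). □

If $M/N\to t\in(0,\infty)$, the lemma implies
$$P\{U_M\le b+ya\}\to\exp(-te^{-y}).\tag{3.13}$$
The lower bound is (3.6). For the upper bound, apply (3.7) to $k$ disjoint runs of length $\lfloor M/k\rfloor$, and let $k\to\infty$ after $N\to\infty$.

### 3.4. *Fluctuations of the spike for $\alpha\ge2$.*

Again let $L=\log N$, and define
$$V_i(d)=R(\varepsilon_i,\dots,\varepsilon_{i-d+1})+R(\varepsilon_{i+1},\dots,\varepsilon_{i+d}).$$

**LEMMA 3.6.** *Under the conditions of Theorem* 1.1 *with $\alpha\ge2$, there is $w^*=O(L)$ such that, for large $N$,*
$$P\{V_0(N)\ge w^*+y+2\}\le L^Ce^{-cy}/N,\qquad 0<y\le\sqrt L,\tag{3.14}$$
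$$P\{U_{3N}\ge w^*-C\log L\}\ge L^{-C}.\tag{3.15}$$

**PROOF.** Scale the errors to have variance one. Call an event *negligible* if its probability is $O(N^{-5})$.

To make the error law continuous, add independent uniform variables on $[0,N^{-3}]$. Outside a negligible event, the runs below have at most $N^2$ terms. Their normalized sums, $\sqrt R$ and $\sqrt U$ change by at most $N^{-2}$, which affects none of the estimates.

*Step 1. A Poisson representation.* We use Theorem 7 of Abramson and Pitman (2011). Stop a walk with iid continuous increments at an independent time $\zeta$ with $P\{\zeta\ge k\}=q^k$. The lengths and increments of the faces of its concave majorant then form a Poisson process with intensity $k^{-1}q^kP\{\Sigma_k\in dy\}$.

Apply this on both sides of the split at $0$, with $q=1-1/d$ and $2\le d\le N$. The total number of faces is Poisson with mean $2\log d$, so it is at most $L^2$ outside a negligible event. Call a face *short* if its length is at most $L^{10}$, and *long* otherwise. Let $\Gamma_0$ be the energy of the short faces when $d=N$. For smaller $d$, this energy is stochastically smaller.

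By Komlós, Major and Tusnády (1976), a sum $\Sigma_k$ of the original errors can be coupled with a standard normal $Z$ so that
$$P\{|\Sigma_k-\sqrt kZ|>C\log k+t\}\le Ce^{-ct}.$$
Couple the long faces independently in this way. Outside a negligible event, each has energy within $CL^{-3}$ of its $(Z^+)^2$. So, simultaneously for all $l$, the long faces of length at most $l$ have total energy within $1$ of
$$\Gamma\Big(\sum_{L^{10}<k\le l}q^k/k\Big).\tag{3.16}$$
Here $\Gamma(\cdot)$ is a compound Poisson process with rate one and $\chi_1^2$ jumps, independent of the short faces.

Put $\varphi(\gamma)=(\gamma-3\gamma^{1/3}+2)/2$ for $\gamma\ge1$. This function is convex, with $\varphi(1)=\varphi'(1)=0$ and $\varphi'\le1/2$. Since $\log Ee^{\lambda\Gamma(1)}=(1-2\lambda)^{-1/2}-1$, Chernoff's bound gives $P\{\Gamma(u)\ge\gamma u\}\le e^{-u\varphi(\gamma)}$. Conversely, uniformly for $1\le\gamma\le6$,
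$$P\{\Gamma(j)\ge\gamma j\text{ for all integers }0\le j\le L\}\ge L^{-C}e^{-L\varphi(\gamma)}.\tag{3.17}$$
To see this, let $l=\lfloor L\rfloor$. Stirling's formula gives a bound of this form for the event that there are $\lfloor\gamma^{1/3}l\rfloor$ jumps by time $l$, with sum in $[\gamma l,\gamma l+1]$. On that event, some cyclic shift of the $l$ unit increments satisfies all the inequalities [cf. Spitzer (1956)]. This costs at most a factor $l$.

Next let $\psi(v)=-\log P\{\Gamma_0\ge v\}$. Let $\mathcal I$ be the Cramér rate function of the errors, and put $\lambda_*=\inf_{z>0}\mathcal I(z)/z^2$. Sub-Gaussianity and nondegeneracy give $0<\lambda_*<\infty$. We have
$$\psi(tL)/L\to\lambda_*t,\qquad t>0.\tag{3.18}$$
Indeed, $P\{(\Sigma_k^+)^2/k\ge v\}\le e^{-\lambda_*v}$ for the original errors. Hence $\log Ee^{\lambda\Gamma_0}=O(\log L)$ for each $\lambda<\lambda_*$, which gives the lower bound. For the upper bound, apply Cramér's theorem to one face with length $k=\lceil tL/z^2\rceil$ and increment at least $kz$, and optimize over $z$.

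*Step 2. Upper bounds.* Define
$$w^*=\max\{v+\gamma L:\ v\ge0,\ \gamma\ge1,\ \psi(v)+L\varphi(\gamma)\le L\}.$$
The feasible set is compact. Let $(v_0,\gamma_0)$ be a maximizer. Then $\varphi(\gamma_0)\le1$, so $\gamma_0<6$. By (3.18), $w^*=O(L)$. Since $\varphi'(1)=0$, (3.18) also gives $w^*\ge(1+1/\lambda_*+3\delta)L$ for some fixed $\delta>0$. Put
$$\mathcal E(u,w)=\inf\{\psi(v)+u\varphi(\gamma):\ v\ge0,\ \gamma\ge1,\ v+\gamma u\ge w\}.$$
Both geometric times are at least $d$ with probability at least $1/16$. Use (3.16) and sum over the integer part of $\Gamma_0$. For $w\le L^2$, this gives
$$P\{V_0(d)\ge w+2\}\le L^3e^{-\mathcal E(\log d,w)}+O(N^{-5}).\tag{3.19}$$

We claim that $\mathcal E(L,w^*+y)\ge L+cy$ for $0<y\le\sqrt L$, with $c=\varphi'(1+\delta)/2$. A pair $(v,\gamma)$ violating this would have $v\le(1+o(1))L/\lambda_*$, and hence $\gamma\ge1+2\delta$. Reducing $\gamma$ by $y/(2L)$ would give a feasible pair with value above $w^*$. This proves the claim and (3.14).

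Also $\mathcal E(u,v_0+\gamma_0u+1)\ge u$ for $0<u\le L$. Otherwise, take a violating pair and replace $\gamma$ by $\{u\gamma+(L-u)\gamma_0\}/L$. By convexity, the new pair is feasible, and its value is at least $w^*+1$.

Put $w(d)=v_0+\gamma_0\log d-100\log L$. Since $\mathcal E$ is $1/2$-Lipschitz in $w$, (3.19) yields
$$P\{V_0(d)\ge w(d)-1\}\le L^C/d,\qquad 2\le d\le N.\tag{3.20}$$

*Step 3. The first moment.* Let
$$B_i=\{V_i(d)\ge w(d)\text{ for all }L^{14}\le d\le N\}.$$
Use Step 1 with $q=1-1/N$. With probability at least $L^{-C}/N$, both $\Gamma_0\ge v_0$ and the event in (3.17) with $\gamma=\gamma_0$ occur. Discarding a negligible event, we may also assume that $\Sigma_k\le L\sqrt k$ along both stopped walks.

By (3.16), the faces of length at most $d/L^4$ then have energy at least $v_0+\gamma_0\log d-84\log L-O(1)$. Those with energy below $L^{-2}$ contribute at most $1$. Each of the others has slope at least $L/\sqrt d$. If such a face ends at time $k$, concavity gives $\Sigma_k\ge kL/\sqrt d$, so $k\le d$. The faces up to that vertex are those of the majorant of the first $k$ steps. Since $R$ is nondecreasing when terms are appended, $V_0(d)\ge w(d)$. Hence $P(B_0)\ge L^{-C}/N$.

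*Step 4. The second moment.* Let $L^{20}\le d'=|i-j|\le N$ and $d=\lfloor d'/L^5\rfloor$. Resample the $2d$ errors that determine $V_j(d)$. Outside a negligible event, $V_i(N)\le L^2$, and every run of old or new errors in this window has absolute sum at most $L\sqrt d$.

The fit attaining $V_i(N)$ is monotone on the window. As its norm is at most $L$, it is bounded there by $L\sqrt{2/d'}$. Summation by parts shows that resampling decreases $V_i(N)$ by at most $6L^2\sqrt{d/d'}\le1$. The resampled $V_i(N)$ is independent of the original $V_j(d)$. By (3.20),
$$P(B_i\cap B_j)\le L^C/(N|i-j|).$$
For closer pairs, use $P(B_i)\le L^C/N$. The number of $B_i$ that occur with $N<i\le2N$ thus has mean at least $L^{-C}$ and second moment at most $L^C$. Since $U_{3N}\ge V_i(N)$, Cauchy–Schwarz proves (3.15). □

Set $a=1$ when $\alpha\ge2$. In every case of Theorem 1.1, there is $b'=b'(N)=O(aL)$ with
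$$P\{U_N<b'\}\le e^{-L^2},\qquad P\{U_{\lfloor NL^2\rfloor}>b'+Ca\log L\}\le L^{-10}.\tag{3.21}$$
For $\alpha<2$, take $M=\lceil NL^{-3}\rceil$ and choose $b'$ with $M\pi(b')=1/2$, so that $b'=b-(3+o(1))a\log L$. Apply (3.7) to disjoint runs of length $M$ for the first bound, and (3.6) for the second.

For $\alpha\ge2$, use Lemma 3.6 at $N'=\lfloor NL^{-C-3}\rfloor$, with $C$ from (3.15), and let $b'$ be the threshold there. There are at least $L^{C+2}$ disjoint runs of length $3N'$, which gives the first bound. The second follows from (3.14), Lemma 3.3 and
$$U_M\le\max_{0\le i\le M}V_i(N')+2\Delta^*(N',M).$$

### 3.5. *Completion of the proofs.*

Suppose events $E_k$ occur infinitely often almost surely, and each $F_k$ is independent of $(E_j:j\le k)$. Decomposing according to the first $E_k$ after a given index shows that
$$P\{E_k\cap F_k\text{ i.o.}\}\ge\liminf_kP(F_k).\tag{3.22}$$
We shall apply this conditionally on the design.

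**LEMMA 3.7.** *Suppose the error variances are bounded, $h_n\downarrow0$, and $nh_n^\nu$ is nondecreasing and eventually at least $n^c$. If $\xi_n=o(n(|X_n|\vee h_n)^\nu)$ a.s., then $\widehat m_n=o(h_n)$ a.s.*

**PROOF.** Fix $\delta,\delta'>0$. Almost surely, for large $n$ and every $\rho\ge\delta h_n$, all errors with $i\le n$ and $|X_i|\le\rho$ are at most $y=(\delta'n\rho^\nu)^{1/2}$. Given the design, apply Lemma 3.4 to $\varepsilon_i\wedge y$. For large $q$, the exceptional probabilities are summable over $n$ and dyadic $\rho$. Taking $\delta'$ small gives $Q_n(-\rho,\rho]<c_2n\rho^\nu$ for all these $\rho$, eventually. By Lemma 3.1(iii), $|\widehat m_n|\le\delta h_n$ eventually. □

**PROOF OF THEOREM 1.2.** By Lemma 3.3 and Borel–Cantelli, $Q_n(\mathcal X)=O((\log n)^{\max(1,2/\alpha)})$ a.s. Lemma 3.1(iii) gives the bound in (i).

For the example, let $t_k$ increase so fast that $t_{k-1}^2=o(t_k^{2-\alpha})$ and $\sum_k\exp(-t_k^\alpha)<1/2$. Put mass $\exp(-t_k^\alpha)$ at each of $\pm t_k$ and the remaining mass at zero. This law satisfies (1.4). Choose $n$ and $h$ with $nh\sim\exp(t_k^\alpha)$ and $\Lambda n(3h)^\nu=t_k^2/2$. Then $t_k^2\asymp(\log n)^{2/\alpha}$.

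With probability bounded away from zero, $(2h,3h]$ contains an error equal to $t_k$, and $(-2h,2h]$ contains none of absolute value above $t_{k-1}$. Conditionally on this, Lemma 3.3 for bounded errors gives $Q_n(-2h,2h]=O_P(t_{k-1}^2\log n)=o_P(t_k^2)$. By Lemma 3.1(i) and (ii), $P\{|\widehat m_n|\ge h\}$ stays bounded away from zero.

For (ii), let $h_n=n^{-\beta}$ with $0<\beta<\beta_p$. Markov's inequality gives
$$P\{\xi_n>\delta n(|X_n|\vee h_n)^\nu\}\le Ch_n(nh_n^\nu)^{-p/2}.$$
This is summable, so Lemma 3.7 applies. □

**PROOF OF THEOREM 1.3.** Put $D_n=nh_n^\nu$ and $\Psi(w)=\sum_{n:D_n<w}h_n$. The series (1.7) equals $E\Psi(\xi_1)$. By Karamata's theorem, $\Psi$ is regularly varying with index $(1-\beta)/(1-\beta\nu)\ge1$. In particular, finiteness of $E\Psi(C\xi_1)$ does not depend on $C>0$.

*Step 1. The series converges.* Since $\Psi$ vanishes near zero, Potter's bound gives $\Psi(w/\lambda)\le C\lambda^{-\tau}\Psi(w)$ for $\lambda\ge1$ and a fixed $\tau\in(1/\nu,1)$ [see Bingham, Goldie and Teugels (1987)]. Splitting $|X_n|/h_n$ dyadically,
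$$\sum_nP\{\xi_n>\delta n(|X_n|\vee h_n)^\nu\}\le\sum_{l\ge0}2^{l+2}E\Psi(2^{-l\nu}\xi_1/\delta)<\infty.$$
Lemma 3.7 gives $\widehat m_n=o(h_n)$ a.s.

*Step 2. The series diverges.* Let $\underline m_n\le|\widehat m_n|$ be the infimum of $|m|$ over the maximizers of $\Phi_n$. By the Hewitt–Savage law, $\limsup\underline m_n/h_n$ is almost surely constant. Suppose it is less than some finite $K$. Lemma 3.1 then gives a constant $C'$ such that, almost surely for large $n$,
$$Q_n(2Kh_n,20Kh_n]\le Q_n(-2Kh_n,2Kh_n]+C'D_n.\tag{3.23}$$

We first bound the smallest median $\mu(N)$ of $U_N$ by a doubling comparison [cf. Dekking and Host (1991)]. Choose $n(j)$ with $5Kn(j)h_{n(j)}\sim2^j$. At $n=n(j)$, the window on the left of (3.23) eventually has at least $2^{j+1}$ points, and the one on the right has at most $2^j$. With conditional probability at least $1/4$, the left spike is at least $\mu(2^{j+1})$ and the right spike is at most $\mu(2^j)$. Hence
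$$\mu(2^{j+1})\le\mu(2^j)+C'D_{n(j)}$$
for large $j$. The $D_{n(j)}$ grow geometrically, so $\mu(\lceil5Knh_n\rceil)\le C''D_n$.

Thus $F_n=\{Q_n(-2Kh_n,2Kh_n]\le C''D_n\}$ eventually has conditional probability at least $1/2$. The independent events
$$E_n=\{2Kh_n<X_n\le3Kh_n,\ \xi_n>(C'+C'')D_n\}$$
have a divergent sum of probabilities, so they occur infinitely often. Since $h_n$ decreases, $F_n$ is independent of $(E_j:j\le n)$ given the design. But $E_n\cap F_n$ violates (3.23), and (3.22) gives a contradiction. So the upper limit is infinite.

For the last assertions, $h_n=n^{-\beta_p}$ gives $\Psi(w)\sim cw^{p/2}$. Also, since $E\xi_1<\infty$, a slowly varying $h_n$ that decreases to zero sufficiently slowly satisfies $\sum_nP\{\xi_1>nh_n^\nu\}<\infty$. This gives consistency. □

**PROOF OF THEOREM 1.1.** In Steps 1 and 2, let $n_0=2^k\le n\le2n_0$, $h_0=(a_{n_0}/n_0)^{1/\nu}$, $N=\lceil n_0h_0\rceil$ and $\ell=\log L$. Then $L\asymp k$, $a\sim a_n$ and $\ell\sim\log\log n$.

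*Step 1. The upper limit is finite.* We first pass from one sample size to a whole block. Let the interval $J$ and the number $0\le w=O(aL)$ depend only on $k$. We claim that
$$\max_nP\{Q_n(J)>w\}=O(L^{-10})\quad\Longrightarrow\quad\max_nQ_n(J)\le w+O(a)\ \text{ eventually, a.s.}\tag{3.24}$$
The variable $Q_n(J)/n$ is the supremum of the averages $n^{-1}\sum_{i\le n}\{2\varepsilon_i\theta(X_i)-\theta(X_i)^2\}$ over a fixed class of functions. It is therefore a reverse submartingale for the exchangeable filtration. By Lemma 3.3, $\|Q_n(J)\|_2=O(aL)$. For $n_1$ in the block, Doob's inequality and Cauchy–Schwarz give
$$P\Big\{\max_{n_1\le n\le(1+1/L)n_1}Q_n(J)>(1+1/L)(w+a)\Big\}\le\frac{E(Q_{n_1}(J)-w)^+}{a}=O(L^{-4}).$$
The block is covered by $O(L)$ such ranges, and $\sum_kL^{-3}<\infty$. This proves (3.24).

Take $J=(-Lh_0,Lh_0]$. It contains more than $NL^2$ points with probability at most $e^{-N}$. By (3.21) and (3.24), eventually $Q_n(J)\le b'+Ca\ell$.

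The first bound in (3.21) is summable over all $n$, so eventually $Q_n(-h_0,h_0]\ge b'$. Apply Lemma 3.1(i) and (ii) with $nr^\nu=Ka\ell$ and $K$ large. This gives $\max\Phi_n\ge b'-Ca\ell$.

By Theorem 1.2, $\widehat m_n=O(L^{1/\nu}h_0)=o(Lh_0)$. If $n|\widehat m_n|^\nu>K'a\ell$ with $K'\ge K$, Lemma 3.1(iii) therefore gives
$$b'+Ca\ell\ge Q_n(J)\ge b'-Ca\ell+c_2K'a\ell.$$
This is impossible for large $K'$.

*Step 2. The upper limit is at most one for $\alpha\le1$.* Put $h=\ell^{1/\nu}h_0$. By Step 1, eventually $|\widehat m_n|<Kh$ for a constant $K$. Let $J=(-2Kh,2Kh]$ and $w'=b_0+(1+\delta)a\ell$. By (3.5), the probability that some $i\le2n_0$ has $X_i\in J$ and $\xi_i>w'$ is at most $L^{-1-\delta+o(1)}$. This is summable in $k$.

Multiply $Q_n(J)/n$ by the indicator that no such index $i\le n$ exists. The indicator is symmetric and nonincreasing in $n$, so the product is still a reverse submartingale. By (3.8) and the proof of (3.24), eventually $Q_n(J)\le w'+O(a)$.

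On the other hand, some $i\le n_0$ has $|X_i|<h_0$ and $\xi_i>b_0-\delta a\ell$, except with the summable probability $\exp(-L^{\delta+o(1)})$. Lemma 3.1 at scale $h$, with $h_0=o(h)$, now gives
$$b_0-(\delta+o(1))a\ell\le\max\Phi_n\le b_0+(1+\delta+o(1))a\ell-\Lambda n|\widehat m_n|^\nu.$$
Let $\delta\downarrow0$.

*Step 3. The upper limit is at least one for $\alpha<2$.* Fix a small $\delta>0$. Let $n=n_k=\lceil\exp(k^{1+\delta})\rceil$ and $\ell=\log\log n$. Define $h=h_k$ by $\Lambda nh^\nu=(1-4\delta)a_n\ell$, and take $N=\lceil nh\rceil$. Put
$$E_k=\{Q_n((1-\delta)h,h]>b+(1-\delta)a\ell\},$$
$$F_k=\{Q_n(-(1-\delta)h,(1-\delta)h]\le b+\delta a\ell\}.$$
Condition on the design and consider large $k$. The windows of the $E_k$ are disjoint, and the window of $F_k$ is disjoint from those of $E_j$ for $j\le k$. By Lemma 3.5, $P(E_k\mid X)\ge k^{-(1-\delta^2)+o(1)}$ and $P(F_k\mid X)\to1$. By (3.22), $E_k\cap F_k$ occurs infinitely often.

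On this event, Lemma 3.1 gives
$$\max\Phi_n\ge b+(3\delta-o(1))a\ell,\qquad\sup_{|m|\le(1-2\delta)h}\Phi_n(m)\le b+(\delta+o(1))a\ell.$$
Hence $|\widehat m_n|\ge(1-2\delta)h$ infinitely often. Let $\delta\downarrow0$.

*Step 4. The upper limit is positive for $\alpha\ge2$.* Let $\sigma^2=E\varepsilon_1^2$, $A=3^\nu\Lambda+2$ and $n=n_k=\lceil e^{k^2}\rceil$. Define
$$D=nh^\nu=(\sigma^2/A)\log k,\qquad N=\lceil nh\rceil,\qquad M=M_k=2\lfloor N/(2\sqrt D)\rfloor,\qquad\mu=\sqrt{AD/M}.$$
Choose $w$ so that $U'=U(\varepsilon_1-\mu,\dots,\varepsilon_M-\mu)$ satisfies $P\{U'>w\}\le1/D\le P\{U'\ge w\}$.

Condition on the design and consider large $k$. Let $I_k$ index the leftmost $M$ of the first $n$ design points in $(2h,3h]$. Let $E_k$ be the event that their errors have spike $U\ge w+AD$. If $\Sigma_M\ge M\mu$, adding $\mu$ to the fit attaining $U'$ shows that $U_M\ge U'+AD$. Harris's inequality and the moderate deviation estimate for iid sums give
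$$P(E_k\mid X)\ge D^{-1}P\{\Sigma_M\ge\sqrt{ADM}\}=k^{-1/2+o(1)}.$$
The $I_k$ are disjoint, so $E_k$ occurs infinitely often.

The window $(-2h,2h]$ has at most $5N$ points. The largest absolute sum of a run of its errors is therefore $O_P(\sqrt N)=o_P(M\mu)$. In (2.3), the levels below $\mu$ contribute $O_P(\mu\sqrt N)=o_P(D)$. With probability tending to one, only runs shorter than $M/4$ contribute at higher levels.

Cover the errors in this window by $O(\sqrt D)$ runs of length at most $M$, starting at multiples of $M/2$. For each split point, the contribution of the higher levels is then bounded by the version of $U'$ for one of these runs. Each version exceeds $w$ with probability at most $1/D$. Thus $P\{Q_n(-2h,2h]\le w+D\mid X\}\to1$.

Let $F_k$ be this event, intersected with the event that $\eta_n'(h)\le D^{-1/4}$ when the errors in $\bigcup_{j\le k}I_j$ are replaced by zero. By (3.1), $P(F_k\mid X)\to1$. Also $F_k$ is independent of $(E_j:j\le k)$. By (3.22), $E_k\cap F_k$ occurs infinitely often.

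By (3.4) and Borel–Cantelli, the omitted errors change $\|W_n\|_\infty$ by at most
$$O\Big(\sum_{j\le k}\sqrt{M_j\log j}\Big)=o(\sqrt{ND})=o(nh^{s+1})\qquad a.s.$$
So $\eta_n(h)\to0$ along the indices where $F_k$ occurs, and Lemma 3.1 applies there. On $E_k\cap F_k$ it gives
$$\max\Phi_n\ge w+(2-o(1))D,\qquad\sup_{|m|\le h}\Phi_n(m)\le w+(1+o(1))D.$$
Hence $|\widehat m_n|\ge h$ infinitely often. Since $D\asymp\log\log n$, the proof is complete. □

**PROOF OF THEOREM 1.4.** Let $1/h$ be the normalizing factor in the theorem, and put $D=\Lambda nh^\nu$ and $N=\lceil nh\rceil$. In case (i), let $b$ be as in Lemma 3.5 and $\mu(y,\infty)=e^{-y}$. In case (ii), let $b=0$ and $\mu(y,\infty)=y^{-p/2}$ for $y>0$.

*Step 1. The spike in one window.* We claim that
$$P\{U_M\le b+yD\}\to\exp\{-t\mu(y,\infty)\}\qquad\text{if }M/N\to t>0.\tag{3.25}$$
In case (i), this is (3.13).

In case (ii), $NP\{\xi_1>yD\}\to y^{-p/2}$, so it suffices to show that $U_M=\max_{i\le M}\xi_i+o_P(D)$. Split $\varepsilon_i$ into $\varepsilon_i\wedge\delta\sqrt D$ and $(\varepsilon_i-\delta\sqrt D)^+$. By Lemma 3.4 with $q>p/2$, the first vector has $\sqrt U\le C\delta\sqrt D$ with probability tending to one. The second has $O_P(1)$ nonzero entries, whose mutual distances tend to infinity in probability. A nonnegative unimodal unit vector satisfies $\min(\theta_i,\theta_j)\le|i-j|^{-1/2}$. Hence the second vector has $\sqrt U\le(1+o_P(1))\max_i\varepsilon_i^+$. Use subadditivity, let $\delta\downarrow0$, and recall that $U_M\ge\max_i\xi_i$.

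*Step 2. Tightness of $\widehat m_n/h$.* In case (ii), truncate at a small multiple of $\sqrt{n\rho^\nu}$ and apply Lemma 3.4 with large $q$. For $\rho\ge h$,
$$P\{Q_n(-\rho,\rho]\ge c_2n\rho^\nu\}\le C(\rho/h)^{1-p\nu/2}+n^{-1}.$$
Sum over dyadic $\rho\ge Kh$ and use Lemma 3.1(iii).

In case (i), Theorem 1.2 gives $\widehat m_n=o(Lh)$. Also, (3.25) and Lemma 3.1 give $\max\Phi_n\ge b-O_P(D)$. By Lemma 3.1(iii), it suffices to consider dyadic $\rho\in[Kh,Lh]$. For these, (3.6) and monotonicity in the threshold give
$$P\{Q_n(-\rho,\rho]>b+c_2n\rho^\nu/2\}\le C(\rho/h)e^{-c(\rho/h)^\nu}+L^{-2}.$$
The sum tends to zero as $n\to\infty$ and then $K\to\infty$.

*Step 3. The limit.* Let $\{(x_k,y_k)\}$ be a Poisson process with intensity $dx\,\mu(dy)$. For finitely many disjoint intervals $J$, the variables $(Q_n(hJ)-b)/D$ are independent given the design. By (3.25), they converge jointly to $\max\{y_k:x_k\in J\}$.

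Enlarging $J$ by $\delta$ can only increase $Q_n(hJ)$, and changes its limit law arbitrarily little as $\delta\downarrow0$. Lemma 3.1(ii) therefore gives $\sup_{m\in h\bar J}S_n(m)=Q_n(hJ)+o_P(D)$.

Fix $-K<x<K$, partition $[-K,x]$ and $[x,K]$ into short intervals, and use Lemma 3.1(i). The suprema of $(\Phi_n(h\,\cdot)-b)/D$ over these two sets converge jointly to the corresponding maxima of $y_k-|x_k|^\nu$. These maxima are independent and have continuous laws, so they are almost surely unequal. Let $K\to\infty$ and use Step 2. It follows that $\widehat m_n/h$ converges in distribution to the almost surely unique $x_k$ maximizing $y_k-|x_k|^\nu$. This proves (ii).

In case (i), the points $(x_k,y_k-|x_k|^\nu)$ have the product intensity $e^{-|x|^\nu}dx\,e^{-w}dw$. The first coordinate of the highest point thus has density proportional to $e^{-|x|^\nu}$. □

## REFERENCES

ABRAMSON, J. and PITMAN, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20** 651–682. Theorem numbering as in arXiv:1011.3262.

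ADDARIO-BERRY, L. and REED, B. (2009). Minima in branching random walks. *Ann. Probab.* **37** 1044–1079.

ARIAS-CASTRO, E., QIAO, W. and ZHENG, L. (2022). Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* **16** 2774–2795.

BALABDAOUI, F., RUFIBACH, K. and WELLNER, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* **37** 1299–1331.

BARAUD, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

BICKEL, P. J. and FAN, J. (1996). Some problems on the estimation of unimodal densities. *Statist. Sinica* **6** 23–45.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

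BRAMSON, M. (1978). Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.* **31** 531–581.

CHATTERJEE, S. and LAFFERTY, J. (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* **25** 1–25.

DEKKING, F. M. and HOST, B. (1991). Limit distributions for minimal displacement of branching random walks. *Probab. Theory Related Fields* **90** 403–426.

HAN, Q. and WELLNER, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

KUCHIBHOTLA, A. K. and CHAKRABORTTY, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression. *Inf. Inference* **11** 1389–1456.

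KUCHIBHOTLA, A. K. and PATRA, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50** 277–302.

MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

MÜLLER, H.-G. (1989). Adaptive nonparametric peak estimation. *Ann. Statist.* **17** 1053–1069.

POLONIK, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

SHOUNG, J.-M. and ZHANG, C.-H. (2001). Least squares estimators of the mode of a unimodal regression function. *Ann. Statist.* **29** 648–665.

SPITZER, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.
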